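# Shape parameters and the limits of acceptance-rejection for low-discrepancy sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An acceptance-rejection generator for gamma or beta variates has to serve a whole range of shape parameters. We ask whether one input sequence can give accepted points of discrepancy close to $1/N$ throughout that range. We settle this for univariate generators with one acceptance test, when the acceptance function is analytic and definable in $\mathbb R_{\rm an,exp}$ and the acceptance rate is bounded below. If the acceptance curves form a one-parameter family, some sequence gives $O(N^{-1}(\log N)^{5/2})$. Otherwise, for any $N$ input points with star discrepancy $d$, some parameter value gives discrepancy at least $c\max(N^{-4/5},N^{-1}d^{-1/4})$. These exponents are sharp when the curves have bounded slopes. The gamma generators of Cheng and of Ahrens and Dieter attain the first rate, uniformly in the shape. Every one-test beta generator that samples an elementary proposal by inversion obeys the lower bound. A beta generator with two tests attains $O(N^{-1}(\log N)^{7/2})$ on compact parameter sets. The sequences in our upper bounds are not explicit.

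## 1. Introduction

Quasi-Monte Carlo (QMC) simulation replaces pseudorandom numbers by a deterministic sequence, which we call the *driver*. A good driver has discrepancy $N^{-1}$, up to logarithms, and the inverse transformation method carries this rate over to any continuous univariate distribution. Inversion is slow for the gamma and beta distributions, so acceptance-rejection is often preferred for them. The usual advice is that rejection destroys the structure of a low-discrepancy sequence (see Leobacher [15]).

Nguyen and Ökten [19] proved that the accepted points nevertheless have the correct limiting distribution. They gave QMC versions of the beta generator of Atkinson and Whittaker [4] and the gamma generators of Cheng [12] and of Ahrens and Dieter [1]. They left open whether the accepted points satisfy a bound $O(N^{-1}(\log N)^s)$.

Rates were later obtained by Zhu and Dick. For univariate targets satisfying various regularity conditions, they proved $O(N^{-1/2})$ for nets [23], $O(N^{-2/3})$ for Fibonacci lattices [25], and $N^{-3/4}$ up to logarithms for stratified inputs [24]. They also proved a lower bound of order $N^{-2/3}$, using a concave density built to fit the given point set [23]. At the other extreme, any single target has points with discrepancy close to $1/N$ (see Aistleitner, Bilyk and Nikolov [2]).

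What is the best driver for a generator that is given in advance? Its targets form a fixed family with one or two parameters, and the results above do not answer this question. In this paper we show that the answer depends on a rank condition, which separates the algorithms of [19].

- For the gamma algorithms, one driver gives $O(N^{-1}(\log N)^{5/2})$ for all shapes.
- For the beta algorithm, the best worst-case rate over a compact rectangle of shapes is $N^{-4/5}$, up to logarithms. Every low-discrepancy driver is worse than this: it cannot beat $N^{-3/4}$ by more than a logarithmic factor.
- No elementary change of the beta proposal removes these lower bounds. A second acceptance test can remove them.

The exponents have a history in geometric discrepancy. Beck [7] and Alexander [3] proved $N^{1/4}$ lower bounds for rotation-invariant families. The order $N^{1/5}$ was found by Brandolini and Travaglini [10] for translates and dilates of certain convex bodies, and by Bilyk and Mastrianni [9] for rectangles with restricted rotations. Beretti [8] proved it sharp in mean square in the latter setting. Our lower bound uses the same two scales as these works, and the positivity idea behind the Cassels–Montgomery lemma [18]. Their Fourier arguments average over translations, which a prescribed family of acceptance curves does not admit. We estimate a kernel directly, and we also account for the unknown number of accepted points. Our upper bounds apply the transference method of [2] and Nikolov [20].

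## 2. The acceptance-rejection algorithm with parameters

Let $\Theta\subset\mathbb R^p$ be open. For $\theta\in\Theta$, let $f_\theta$ be the target density and $g_\theta$ the proposal density, with distribution functions $F_\theta$ and $G_\theta$. We assume that $G_\theta$ is strictly increasing on its interval of support. Choose $\rho(\theta)>0$ with $\rho(\theta)f_\theta\le g_\theta$. The *acceptance function* is
$$H(u,\theta)=\rho(\theta)\,\frac{f_\theta(X)}{g_\theta(X)},\qquad X=G_\theta^{-1}(u),$$
and we assume that it is Borel measurable.

**Algorithm 1: QMC acceptance-rejection with parameter $\theta$.**

1. Take points $P=\{(u_i,v_i):1\le i\le N\}$ in $(0,1)^2$ that do not depend on $\theta$. Repetitions are allowed.
2. For each $i$, accept $G_\theta^{-1}(u_i)$ if $v_i\le H(u_i,\theta)$.

Let $\mu$ be the counting measure of $P$ and $D^*(P)$ its star discrepancy. For a sequence $\omega$, we write $\omega_N$ for its first $N$ points. Put
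$$E_\theta(t)=\{(u,v):u<t,\ v\le H(u,\theta)\},\qquad V_\theta(t)=\int_0^tH(u,\theta)\,du .$$
Then $V_\theta(1)=\rho(\theta)$, and $\kappa(\theta)=\mu(E_\theta(1))$ points are accepted. Define
$$\lambda(\theta)=\kappa(\theta)/\rho(\theta),\qquad \Delta_\theta(t)=\mu(E_\theta(t))-\lambda(\theta)V_\theta(t).$$
The $F_\theta$-star discrepancy of the accepted points is
$$D_\theta(P)=\frac1{\kappa(\theta)}\sup_{0\le t\le 1}|\Delta_\theta(t)| .$$
Their Anderson–Darling statistic, which is the quantity tabulated in [19], is
$$A^2_\theta(P)=\kappa(\theta)\int\frac{(\widehat F-F_\theta)^2}{F_\theta(1-F_\theta)}\,dF_\theta\ \ge\ \frac4N\int_0^1\Delta_\theta(t)^2H(t,\theta)\,dt, \tag{2.1}$$
where $\widehat F$ is their empirical distribution function. If no point is accepted, we set both statistics equal to 1. The jumps of $\widehat F$ give the trivial bounds $D_\theta\ge 1/(2N)$ and $A_\theta^2\ge1/(3N)$.

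If $|\mu(E_\theta(t))-NV_\theta(t)|\le\mathcal E$ for all $t$, then $|\Delta_\theta|\le2\mathcal E$ and $\kappa\ge N\rho-\mathcal E$. Since $D_\theta\le1$, it follows that
$$D_\theta(P)\le \frac{4\mathcal E}{N\rho(\theta)}. \tag{2.2}$$

**Definition 2.1.** The function $H$ has *rank two* at $(u_*,\theta_*)$ if it is $C^\infty$ near that point and the vectors $\nabla_\theta H$ and $\nabla_\theta H_u$ are linearly independent there.

This means that the parameters can change the height and the slope of the acceptance curve independently. Throughout, $c$ and $C$ denote positive constants that do not depend on $P$ or $N$.

## 3. Lower error bounds

**Theorem 3.1.** *Suppose that $H$ has rank two at $(u_*,\theta_*)$, and let $W\subset\Theta$ be an open neighborhood of $\theta_*$. There is $c>0$ such that every set $P$ of $N\ge1$ points satisfies*
$$\sup_{\theta\in W}D_\theta(P)\ge cN^{-4/5}, \tag{3.1}$$
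$$\sup_{\theta\in W}D_\theta(P)\ge cN^{-1}D^*(P)^{-1/4}. \tag{3.2}$$
*If $p=2$, then also*
$$\int_WD_\theta(P)^2\,d\theta\ge \frac{c}{N^{2}D^*(P)^{1/2}},\qquad \int_WA^2_\theta(P)\,d\theta\ge \frac{c}{N\,D^*(P)^{1/2}}. \tag{3.3}$$

We will show that the number of points in a thin strip between two acceptance curves fluctuates by the square root of its mean.

### 3.1. Local coordinates

By restricting $\theta$ to a suitable plane, we may assume that $p=2$. Rotate the coordinates $\theta=(a,b)$ so that $H_a(u_*,\theta_*)>0$, and put $\mathbf e=(1,0)$. Note that $0<H(u_*,\theta_*)<1$, since the gradient does not vanish.

For $u,u'$ near $u_*$ and small $s,\sigma$, put $s'=s+\sigma(u'-u)$ and
$$\Psi(\theta)=\left(H(u,\theta+s\mathbf e),\ \frac{H(u',\theta+s'\mathbf e)-H(u,\theta+s\mathbf e)}{u'-u}\right).$$
The second component is the mean of $H_u+\sigma H_a$ over a segment. Hence $\Psi$ is smooth in $(\theta,u,u',s,\sigma)$, including at $u=u'$. Its Jacobian matrix $\Psi'$ with respect to $\theta$ is invertible at $(\theta_*,u_*,u_*,0,0)$.

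By the inverse function theorem we can choose an open interval $I\ni u_*$, an open set $U$ with $\theta_*\in U\subset W$, and $\varepsilon_0>0$, with the following properties.

- For $u,u'\in\bar I$ and $|s|,|\sigma|\le\varepsilon_0$, the map $\Psi$ is a diffeomorphism on a neighborhood of $\bar U$, and its inverse is smooth in all variables.
- The function $H$ is smooth, with $H,H_a\ge c$, on the product of $\bar I$ and a closed square containing $U+[-\varepsilon_0,\varepsilon_0]\mathbf e$.
- For two fixed distinct points $t_1,t_2\in I$, the set $U$ is a rectangle in the coordinates $(H(t_1,\theta),H(t_2,\theta))$.

Choose an open interval $I'\ni a_*$ with $I'\times\{b_*\}\subset U$, and define the open set
$$\Omega=\{(u,H(u,a,b_*)):u\in I,\ a\in I'\}.$$
Take nonzero, nonnegative $w_1,w_2\in C_c^\infty(I)$ with disjoint supports and $w_1(u_*)>0$. Take a nonnegative $\zeta\in C_c^\infty(U)$ with $\zeta(\theta_*)>0$. Put
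$$w(u,\theta)=\zeta(\theta)\left(\frac{w_1(u)}{\int w_1(t)H(t,\theta)\,dt}-\frac{w_2(u)}{\int w_2(t)H(t,\theta)\,dt}\right).$$
Then
$$\int w(u,\theta)H(u,\theta)\,du=0. \tag{3.4}$$
We take the support of $\zeta$ and a number $0<\delta_0\le\varepsilon_0$ so small that $\operatorname{supp}\zeta+[0,\delta_0]\mathbf e\subset U$ and
$$S=\{(u,H(u,\theta+s\mathbf e)):(u,\theta)\in\operatorname{supp}w,\ 0\le s\le\delta_0\}$$
is a compact subset of $\Omega$.

An *$r$-bump* is a function in $C_c^2(\Omega)$, supported in a square of side $r$, whose partial derivatives of order $j$ are bounded by $r^{-j}$ for $j=0,1,2$. We write $\|\cdot\|$ for the norm of $L^2(I)$. For $\Lambda>0$, let $\nu=\mu-\Lambda\operatorname{Vol}$, so that
$$\nu(E_\theta(t))=\Delta_\theta(t)+(\lambda(\theta)-\Lambda)V_\theta(t). \tag{3.5}$$

### 3.2. Counting points in strips

**Lemma 3.2.** *There is $c_0>0$ with the following property. Let $\sqrt\Lambda\le M\le c_0\Lambda$, and suppose that*

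*(i) $|\int\psi\,d\nu|\le Mr$ for every $r$-bump $\psi$ with $M/\Lambda\le r\le1$;*

*(ii) $|\lambda(\theta)-\Lambda|\le M(1+\|\Delta_\theta\|)$ for every $\theta\in U$.*

*Then $\int_U\|\Delta_\theta\|^2d\theta\ge c_0\Lambda/M$.*

*Proof.* Put $r_0=M/\Lambda$ and $\delta=\varepsilon/M$. We will choose $\varepsilon$ small first, and then $c_0$. The hypothesis gives
$$r_0\le c_0,\qquad \delta\le\varepsilon r_0,\qquad \Lambda r_0\delta=\varepsilon .$$
For $\theta\in\operatorname{supp}\zeta$, write $\theta'=\theta+\delta\mathbf e$ and define
$$T_\theta=\{(u,v):u\in I,\ H(u,\theta)<v\le H(u,\theta')\},\qquad Z(\theta)=\int_{T_\theta}w(u,\theta)\,d\nu .$$
Integration by parts, (3.4) and (3.5) give
$$Z(\theta)=-\int w_u(t,\theta)\big(\Delta_{\theta'}(t)-\Delta_\theta(t)\big)dt+(\lambda(\theta')-\Lambda)\int w(t,\theta)H(t,\theta')\,dt .$$
The last integral is $O(\delta)$ by (3.4). Thus (ii) implies
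$$\int Z^2d\theta\le C+C\int_U\|\Delta_\theta\|^2d\theta. \tag{3.6}$$

On the other hand, with $z=(u,v)$ and $z'=(u',v')$,
$$\int Z^2d\theta=\iint K\,d\nu\,d\nu,\qquad K(z,z')=\int w(u,\theta)w(u',\theta)1_{T_\theta}(z)1_{T_\theta}(z')\,d\theta .$$
The kernel is symmetric and supported in $S\times S$. Let $0\le\chi\le1$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Write $K=K_0+\sum_rK_r$, where $r$ runs over the numbers $2^jr_0\le1$ with $j\ge0$, and
$$K_0=K\,\chi\Big(\frac{u'-u}{r_0}\Big),\qquad K_r=K\left[\chi\Big(\frac{u'-u}{2r}\Big)-\chi\Big(\frac{u'-u}{r}\Big)\right].$$

*Near pairs.* Let $R\subset\Omega$ be a small fixed square centered at $(u_*,H(u_*,\theta_*))$. Every fixed function in $C_c^2(\Omega)$ is a multiple of a 1-bump. Applying (i) to a minorant of $1_R$ and a majorant of $1_S$ gives, for small $c_0$,
$$\mu(R)\ge c\Lambda,\qquad\mu(S)\le C\Lambda.$$

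For $z\in R$ and $b$ near $b_*$, the equation $H(u,a,b)=v$ has a solution $a=\tau$ near $a_*$. We have $z\in T_\theta$ for $\tau-\delta\le a<\tau$, and $w(u,\theta)^2\ge c$ there. Hence $K(z,z)\ge c\delta$ on $R$.

For any $z$, the set of $\theta$ with $z\in T_\theta$ has area $O(\delta)$. The part of $T_\theta$ with $|u'-u|\le2r_0$ has area $O(r_0\delta)$. Hence $\int K_0(z,z')\,dz'\le Cr_0\delta^2$.

Finally, $K_0\ge0$ once $2r_0$ is less than the distance between the supports of $w_1$ and $w_2$. We can therefore discard the off-diagonal terms of $\mu\times\mu$ and the term $\Lambda^2\iint K_0$. This gives
$$\iint K_0\,d\nu\,d\nu\ge c\delta\mu(R)-C\Lambda\mu(S)r_0\delta^2\ge(c-C\varepsilon)\Lambda\delta. \tag{3.7}$$

*Distant pairs.* Suppose that $u,u'\in I$ and $|u'-u|>r_0/2$. Both points lie in $T_\theta$ exactly when
$$H(u,\theta+s\mathbf e)=v,\qquad H(u',\theta+s'\mathbf e)=v' \tag{3.8}$$
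for some $s,s'\in(0,\delta]$, which are then unique. Put
$$\sigma=\frac{s'-s}{u'-u},\qquad q=\frac{v'-v}{u'-u}.$$
Then $|\sigma|\le2\varepsilon\le\varepsilon_0$, and (3.8) says that $\Psi(\theta)=(v,q)$. So $(s,s')$ determines $\theta$. Differentiating (3.8) gives the change of variables
$$d\theta=\frac{H_a(u,\theta+s\mathbf e)\,H_a(u',\theta+s'\mathbf e)}{|u'-u|\,|\det\Psi'(\theta)|}\,ds\,ds' .$$
Consequently
$$K(z,z')=\frac1{|u'-u|}\int_0^\delta\!\!\int_0^\delta k(u,u',s,\sigma,v,q)\,ds\,ds', \tag{3.9}$$
where
$$k=\frac{w(u,\theta)w(u',\theta)H_a(u,\theta+s\mathbf e)H_a(u',\theta+s'\mathbf e)}{|\det\Psi'(\theta)|}\quad\text{at }\theta=\Psi^{-1}(v,q),$$
and $k=0$ if $(v,q)\notin\Psi(U)$. Since $w$ has compact support, $k$ is a fixed smooth function with bounded derivatives, and it vanishes for large $|q|$.

On the support of $K_r$ we have $r\le|u'-u|\le4r$. Each differentiation of (3.9) in $z$ or $z'$ then costs a factor $O(1/r)$. Thus the derivatives of $K_r$ of order $j\le4$ are $O(\delta^2r^{-1-j})$, and $K_r$ vanishes unless $|z-z'|\le Cr$.

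Apply a smooth partition of unity on squares of side $r$ in each variable. This splits $K_r$ into $O(r^{-2})$ pieces. For each piece, apply (i) in $z'$ to the piece and to its first two derivatives in $z$, and then apply (i) in $z$. Each piece contributes $O(\delta^2r^{-1}(Mr)^2)$. Therefore
$$\sum_r\left|\iint K_r\,d\nu\,d\nu\right|\le C\sum_r\frac{\delta^2M^2}{r}\le\frac{C\delta^2M^2}{r_0}=C\varepsilon\Lambda\delta. \tag{3.10}$$

For small $\varepsilon$, (3.7) and (3.10) give $\int Z^2d\theta\ge c\varepsilon\Lambda/M$. Since $\Lambda/M\ge1/c_0$, the additive constant in (3.6) can be absorbed by taking $c_0$ small. ∎

### 3.3. Proof of Theorem 3.1

*Proof of (3.2) and (3.3).* Let $d=D^*(P)\ge1/(2N)$. By the trivial bounds in Section 2, we may assume that $d$ is small. Take $\Lambda=N$ and $M=C_1N\sqrt d$, with $C_1$ large.

For an $r$-bump with $r\ge M/N$, integration by parts gives
$$\Big|\int\psi\,d\nu\Big|\le Nd\iint|\psi_{uv}|\le Nd\le Mr.$$
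This is (i).

Let $\theta\in U$ and let $t'<t$ lie in $I$. Approximate $E_\theta(t)\setminus E_\theta(t')$ from inside and outside by $\lceil d^{-1/2}\rceil$ rectangles. Since $H_u$ is bounded, its $\nu$-measure is $O(N\sqrt d)$. By (3.5),
$$c(t-t')|\lambda(\theta)-N|\le CN\sqrt d+|\Delta_\theta(t)|+|\Delta_\theta(t')|.$$
Averaging $t'$ and $t$ over the two outer thirds of $I$ proves (ii).

Lemma 3.2 now gives $\int_U\|\Delta_\theta\|^2d\theta\ge cd^{-1/2}$. The claims follow from $\|\Delta_\theta\|\le ND_\theta(P)$ and (2.1).

*Proof of (3.1).* Here nothing is assumed about the distribution of $P$. Put
$$\Lambda=\sup_{\theta\in U}\lambda(\theta),\qquad B=\sup_{\theta\in U}\sup_t|\Delta_\theta(t)|.$$
Since $\rho\ge c$ on $U$, we have $\kappa(\theta)\le\Lambda\le CN$. If $\Lambda$ is bounded by a constant, then $D_\theta\ge c$ and we are done. So let $\Lambda$ be large. Since $\sup_U D_\theta\ge B/\Lambda$, it suffices to prove $B\ge c\Lambda^{1/5}$. We may assume that $B\le\Lambda^{1/5}$.

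We first show that $\lambda$ is nearly constant. Let $\theta\ne\theta'$ in $U$ satisfy $H(t_j,\theta)=H(t_j,\theta')$ for $j=1$ or $j=2$. By the injectivity of $\Psi$, the continuous function
$$u\mapsto\frac{H(u,\theta')-H(u,\theta)}{u-t_j}$$
has no zero in $I$. Hence there is an interval $J$ of length $\ell=\Lambda^{-2/5}$, adjacent to $t_j$, on which $0\le H(u,\theta')-H(u,\theta)\le C\ell$. Every point over $J$ that is accepted for $\theta$ is also accepted for $\theta'$. Thus
$$\lambda(\theta)\int_JH(u,\theta)\,du-2B\le\lambda(\theta')\left(\int_JH(u,\theta)\,du+C\ell^2\right)+2B,$$
and so
$$\lambda(\theta)-\lambda(\theta')\le C(\Lambda\ell+B/\ell)\le C\Lambda^{3/5}.$$
Any two points of $U$ are joined by at most two such steps. Therefore
$$|\lambda(\theta)-\Lambda|\le C\Lambda^{3/5}\qquad(\theta\in U). \tag{3.11}$$

Now let $\psi$ be an $r$-bump and put $\phi(t,a)=\psi(t,H(t,a,b_*))$ on $I\times I'$. Integrating first in $t$ and then in $a$ shows that, for every $z$,
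$$\psi(z)=\iint\phi_{ta}(t,a)\,1_{E_{(a,b_*)}(t)}(z)\,dt\,da .$$
By (3.5) and an integration by parts in $t$,
$$\int\psi\,d\nu=\iint\phi_{ta}\,\Delta_{(a,b_*)}(t)\,dt\,da-\iint(\lambda(a,b_*)-\Lambda)\,\phi_a\,H(t,a,b_*)\,dt\,da .$$
The support of $\phi$ has area $O(r^2)$, while $\phi_{ta}=O(r^{-2})$ and $\phi_a=O(r^{-1})$. So the right side is $O(B+r\Lambda^{3/5})$, which is $O(r\Lambda^{3/5})$ for $r\ge\Lambda^{-2/5}$.

Together with (3.11), this verifies (i) and (ii) with $M=C_1\Lambda^{3/5}$. Lemma 3.2 gives $B^2\ge c\Lambda^{2/5}$. ∎

## 4. Upper error bounds

We call a set, function or family *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [14]. This includes everything specified by finitely many arithmetic operations, real powers, exponentials, logarithms and comparisons. We use cell decomposition, definable choice, and the following standard facts [13].

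- The members of a tame family of subsets of $\mathbb R$ have a bounded number of components.
- The members of a tame family of functions of one variable are piecewise $C^1$, with monotone derivative on each piece and a bounded number of pieces.
- A tame family of sets cuts out at most $n^{C}$ subsets of any set of $n\ge2$ points.

For a matrix $Q$, let $\gamma_2(Q)$ be the least $\Gamma$ such that $Q_{ij}=\langle x_i,y_j\rangle$ with $|x_i|\le\Gamma$ and $|y_j|\le1$. We recall its basic properties (see [16]). It is subadditive, and it is submultiplicative under entrywise products. If the columns split into $K$ groups, each of norm at most $\Gamma$, then $\gamma_2(Q)\le\sqrt K\,\Gamma$. On $n$ points, the incidence matrix of a *threshold family* $\{z:\varphi(z)<y\}$, $y\in\mathbb R$, has norm $O(\log n)$. The same holds with $\le$ in place of $<$.

We need the following consequence of a theorem of Banaszczyk [5]; see [20] and [6, (7.20)]. For every $m\times n$ matrix $Q$ there are signs $\epsilon_j=\pm1$ with
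$$\max_{i,k}\Big|\sum_{j\le k}\epsilon_jQ_{ij}\Big|\le C\gamma_2(Q)\sqrt{\log(2mn)}. \tag{4.1}$$
The next lemma is the usual transference argument, applied to all initial segments.

**Lemma 4.1.** *Let $\mathcal S_1,\dots,\mathcal S_q$ be tame families of subsets of $(0,1)^s$, let $\sigma$ be a probability measure carried by a Borel set $Y\subset(0,1)^s$, and let $n\ge2$ be a power of two. Suppose that the incidence matrix of $\mathcal S_j$ on any $n^2$ points of $Y$ has $\gamma_2$-norm at most $\Gamma_j$, where $\Gamma_j\ge1$. Then there are points $z_1,\dots,z_n$ with*
$$\Big|\sum_{i\le k}1_S(z_i)-k\sigma(S)\Big|\le C\Gamma_j\sqrt{\log n}\qquad(k\le n,\ S\in\mathcal S_j,\ j\le q).$$
*The constant depends only on the families.*

*Proof.* Start with $n^2$ independent points of law $\sigma$. By the Vapnik–Chervonenkis inequality [22] and a union bound, some realization has errors $O(n\sqrt{\log n})$ on all initial segments.

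Pair consecutive points, and apply (4.1) to the matrix with entries
$$\Gamma_j^{-1}\big(1_S(z_{2i-1})-1_S(z_{2i})\big),\qquad S\in\mathcal S_j,\ j\le q.$$
It has $n^{O(1)}$ distinct rows and norm at most $2q$. Keep $z_{2i-1}$ if $\epsilon_i=1$, and keep $z_{2i}$ otherwise. If the largest error for $\mathcal S_j$ was $\mathcal E_j$, it is now at most $\mathcal E_j/2+C\Gamma_j\sqrt{\log n}$. After $\log_2n$ such halvings we have the required points. ∎

**Proposition 4.2.** *For $j=1,\dots,q$, fix $k_j\ge1$ tame families of subsets of $(0,1)^s$, each indexed by one real parameter. Let $\mathcal S_j$ consist of the intersections of one set from each of them. There is a sequence $z_1,z_2,\dots$ such that*
$$\Big|\sum_{i\le N}1_S(z_i)-N\operatorname{Vol}(S)\Big|\le C(\log N)^{k_j+1/2}\qquad(N\ge2,\ S\in\mathcal S_j,\ j\le q).$$

*Proof.* Let $(S_y)$ be a tame one-parameter family. For each $z$, the set $\{y:z\in S_y\}$ is a union of a bounded number of intervals. Their endpoints, viewed as functions of $z$ with values in $[-\infty,\infty]$, express the incidence matrix as a signed sum of a bounded number of threshold matrices. Its norm is therefore $O(\log n)$. So we can take $\Gamma_j=C(\log n)^{k_j}$ in Lemma 4.1.

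Apply the lemma with $\sigma=\operatorname{Vol}$ and $n=2^{2^l}$ for $l=0,1,\dots$, and concatenate the blocks. Block $l$ contributes an error $O(2^{l(k_j+1/2)})$. These bounds form a geometric series, and $2^l=O(\log N)$ for the block containing the $N$th point. ∎

We can now state the main result.

**Theorem 4.3.** *Let $H$ be tame and real analytic on $(0,1)\times\Theta$, and suppose that $\inf_\Theta\rho>0$.*

*(a) If $H$ has rank two nowhere, then the curves $H(\cdot,\theta)$ form a tame one-parameter family, and there is a sequence $\omega$ with*
$$D^*(\omega_N)+\sup_{\theta\in\Theta}D_\theta(\omega_N)=O\big(N^{-1}(\log N)^{5/2}\big).$$

*(b) If $H$ has rank two somewhere, then every set $P$ of $N$ points satisfies*
$$\sup_{\theta\in\Theta}D_\theta(P)\ge c\max\big(N^{-4/5},\,N^{-1}D^*(P)^{-1/4}\big).$$

*Proof.* Part (b) is Theorem 3.1. For (a), fix $\theta$ and put $y(u)=\nabla_\theta H(u,\theta)$. On an interval where $y\ne0$, the vector $y'$ is parallel to $y$, so $y/|y|$ is constant. By analyticity, all values of $y$ lie on one line through the origin.

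Let $m$ exceed the number of components of every zero set of $H(\cdot,\theta)-H(\cdot,\theta')$. Choose distinct $t_1,\dots,t_m\in(0,1)$ and put
$$\Pi(\theta)=(H(t_1,\theta),\dots,H(t_m,\theta)).$$
If $\Pi(\theta)=\Pi(\theta')$, the zero set contains an interval, so the two curves coincide.

The derivative of $\Pi$ has rank at most one everywhere. By Sard's theorem, no projection of $\Pi(\Theta)$ to a coordinate plane has interior points. The tame set $\Pi(\Theta)$ is therefore a finite union of points and arcs. Definable choice gives a tame map $\vartheta$ from a subset of $\mathbb R$ to $\Theta$ such that every curve $H(\cdot,\theta)$ equals some $H(\cdot,\vartheta(x))$.

Each set $E_\theta(t)$ is now an intersection of two sets from tame one-parameter families. So is each anchored rectangle. Proposition 4.2 and (2.2) complete the proof. ∎

Next we show that the exponents in (b) are sharp when the acceptance curves have bounded slopes. As with the anisotropic lattices of [8, 10], the points are concentrated on parallel lines.

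**Theorem 4.4.** *Let $H$ be tame and Lipschitz in $u$, uniformly in $\theta$, and suppose that $\inf_\Theta\rho>0$. For each $0<\eta\le1/5$ there is a sequence $\omega$ with*
$$D^*(\omega_N)=O(N^{-1+\eta}),\qquad \sup_{\theta\in\Theta}D_\theta(\omega_N)=O\big(N^{-(3+\eta)/4}(\log N)^{3/2}\big).$$

*Proof.* Let $m$ be an integer that exceeds the Lipschitz constant by at least 1. For an integer $K\ge1$, define a probability measure $\sigma_K$ as follows. Choose $u$ uniformly, and then choose $v$ uniformly from the values in $(0,1)$ with $K(mu+v)\in\mathbb Z$. For almost every $u$ there are $K$ such values. The measure is carried by $O(K)$ segments of slope $-m$.

Consider $S=\{u<t,\ v\le h(u)\}$, where $h$ is a constant in $[0,1]$ or one of the functions $H(\cdot,\theta)$. Let $L(y)$ be the measure of $\{u:(u,y-mu)\in S\}$. Then
$$\operatorname{Vol}(S)=\int L(y)\,dy,\qquad\sigma_K(S)=\frac1K\sum_{k\in\mathbb Z}L(k/K).$$
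We have $L=\xi_0-\xi_h$, where $\xi_h(y)$ is the measure of $\{u\in(0,t):mu+h(u)<y\}$. The function $\xi_h$ is Lipschitz. Its derivative is zero outside an interval, and equals $1/(m+h'(u))\in(0,1]$ at $y=mu+h(u)$ inside it. By tameness, $L'$ has uniformly bounded variation. The error bound for the trapezoidal rule gives
$$|\sigma_K(S)-\operatorname{Vol}(S)|\le\frac{\operatorname{Var}(L')}{8K^2}\le \frac C{K^{2}}.$$

Since $mu+h(u)$ is increasing, $E_\theta(t)$ meets each segment in an interval. On $n^2$ points of the segments, these sets therefore have $\gamma_2$-norm $O(\sqrt K\log n)$. Anchored rectangles have norm $O((\log n)^2)$.

Apply Lemma 4.1 to these two families, with $\sigma=\sigma_K$ and $K=\lceil n^{(1-\eta)/2}\rceil$. Relative to Lebesgue measure, the errors on initial segments are
$$O\big(n^\eta+(\log n)^{5/2}\big)\quad\text{for rectangles},\qquad O\big(n^\eta+n^{(1-\eta)/4}(\log n)^{3/2}\big)\quad\text{for }E_\theta(t).$$
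Note that $\eta\le(1-\eta)/4$. Concatenate the blocks for $n=2,4,8,\dots$, sum the errors, and apply (2.2). ∎

Up to the factor $(\log N)^{3/2}$, this matches (3.2) for every $\eta$, and it matches (3.1) at $\eta=1/5$. For a rank-two generator of this kind, making the driver polynomially more uniform than $N^{-4/5}$ worsens the best attainable rate of the output.

## 5. Applications

### 5.1. The beta distribution

The rank depends on the proposal as well as on the target. For example, exact inversion has $H\equiv1$. One might therefore hope to find a cheap proposal for $\mathcal B(\alpha,\beta)$ that avoids rank two. The next theorem rules this out for proposals that are elementary in the sense of Liouville.

**Theorem 5.1.** *Let $F_\theta$ be the beta distribution, with $\theta=(\alpha,\beta)$. Let $J\subset(0,1)$ be an open interval and $W\subset\Theta$ an open set, both nonempty. Suppose that $G_\theta(x)$ and $\rho(\theta)$ are smooth on $J\times W$. Suppose also that, for each $\theta\in W$, the ratios $\partial_\alpha G_\theta/g_\theta$ and $\partial_\beta G_\theta/g_\theta$ are elementary functions of $x\in J$. Then (3.1)–(3.3) hold on every nonempty open subset of $W$.*

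The hypothesis on the ratios holds whenever one piece of $G_\theta(x)$ is given by an elementary formula in $x$ with coefficients that are smooth in $\theta$. It also holds for location-scale proposals, such as normal ones, since the ratios are then affine in $x$.

*Proof.* Every nonempty open subset of $W$ contains a rational point $\theta$ such that none of $\alpha$, $\beta$, $\alpha+\beta$ is an integer. We show that $H$ has rank two at $(u,\theta)$ for some $u\in G_\theta(J)$.

Suppose not. As in the proof of Theorem 4.3, $\nabla_\theta H(u,\theta)$ stays on a fixed line through the origin for $u$ in some interval. So there is $(a,b)\ne(0,0)$ such that the operator $\partial=a\partial_\alpha+b\partial_\beta$ satisfies $\partial H(u,\theta)=0$ on that interval.

With $X=G_\theta^{-1}(u)$, we have
$$H=\frac{d}{du}\big[\rho F_\theta(X)\big],\qquad \partial X=-\frac{\partial G_\theta}{g_\theta}(X).$$
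It follows that $\partial(\rho F_\theta)(x)-\rho f_\theta(x)\,\partial G_\theta(x)/g_\theta(x)$ is constant on an interval. Put $y=x^{\alpha-1}(1-x)^{\beta-1}$ and differentiate in $x$. For some constant $k$,
$$y\,\big(k+a\log x+b\log(1-x)\big)=\frac d{dx}\left(y\,\frac{\partial G_\theta}{g_\theta}\right). \tag{5.1}$$
Thus the left side has an elementary antiderivative.

Consider the differential field $\mathbb K=\mathbb C(x,y,\log x,\log(1-x))$. By Liouville's theorem [21], an element of $\mathbb K$ has an elementary antiderivative exactly when it has the form $R'+\sum c_jR_j'/R_j$ with $R,R_j\in\mathbb K$ and $c_j\in\mathbb C$. These elements form a complex vector space that is invariant under differential automorphisms of $\mathbb K$ over $\mathbb C$.

Let $n$ be a common denominator of $\alpha$ and $\beta$. Analytic continuation $n$ times around 0 is such an automorphism. It fixes $x$, $y$ and $\log(1-x)$, and it adds $2\pi in$ to $\log x$. Applying it to the left side of (5.1) and subtracting shows that $ay$ has an elementary antiderivative. Continuation around 1 gives the same conclusion for $by$. Hence $\int y\,dx$ is elementary.

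Chebyshev's theorem [11] states that, for rational $\alpha$ and $\beta$, this integral is elementary only if one of $\alpha$, $\beta$, $\alpha+\beta$ is an integer. This contradicts the choice of $\theta$. ∎

We apply this to the Atkinson–Whittaker generator, on which Algorithm QMC-AW of [19] is based. For $0<\alpha,\beta<1$, put
$$\tau=\left(1+\sqrt{\frac{\beta(1-\beta)}{\alpha(1-\alpha)}}\right)^{-1},\qquad q=\frac{\beta\tau}{\beta\tau+\alpha(1-\tau)}.$$
In its standard form, where the same coordinate generates $X$ on both branches, the generator is Algorithm 1 with
$$\begin{aligned}X&=\tau(u/q)^{1/\alpha},& H&=\Big(\frac{1-X}{1-\tau}\Big)^{\beta-1}&&\text{if }u\le q,\\ X&=1-(1-\tau)\Big(\frac{1-u}{1-q}\Big)^{1/\beta},& H&=(X/\tau)^{\alpha-1}&&\text{if }u>q.\end{aligned}$$

**Corollary 5.2.** *Consider the Atkinson–Whittaker generator, and let $W$ be a nonempty open rectangle with closure in $(0,1)^2$.*

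*(a) For $N\ge2$,*
$$cN^{-4/5}\le\inf_{|P|=N}\ \sup_{\theta\in W}D_\theta(P)\le CN^{-4/5}(\log N)^{3/2}.$$

*(b) Let $\omega$ be any sequence with $D^*(\omega_N)=O(N^{-1}(\log N)^2)$. Then*
$$\int_WA_\theta^2(\omega_N)\,d\theta\ge \frac{c}{\sqrt N\log N}\qquad(N\ge2).$$
*Moreover, for every $\theta$ in a dense $G_\delta$ subset of $(0,1)^2$, we have $D_\theta(\omega_N)>N^{-3/4}/\log N$ for infinitely many $N$.*

*Proof.* The proposal satisfies $G_\theta(x)=q(x/\tau)^\alpha$ for $x<\tau$, so Theorem 5.1 applies near every $\theta$. The function $H$ is tame. It is uniformly Lipschitz in $u$ for $\theta\in W$, because $1/\alpha$ and $1/\beta$ exceed 1. Theorem 4.4 therefore applies as well. This proves (a) and the integral bound.

Let $O_N$ be the interior of $\{\theta:D_\theta(\omega_N)>N^{-3/4}/\log N\}$. The parameters for which a given point is accepted form a tame set, whose boundary has measure zero. Hence $D_\theta(\omega_N)$ is continuous in $\theta$ outside a closed null set. By (3.3), each disc meets $O_N$ for all large $N$. So $\bigcup_{N\ge n}O_N$ is open and dense for every $n$, and Baire's theorem completes the proof. ∎

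Part (b) covers the random-start Halton sequences used in [19]. For the beta algorithm it gives a negative answer to the question raised there, with a target that does not change with $N$.

### 5.2. The gamma distribution

For $\alpha\ge1$, Cheng's generator (CH) is
$$X=\alpha\Big(\frac u{1-u}\Big)^{1/\sqrt{2\alpha-1}},\qquad\text{accept if } v\le\frac{(X/\alpha)^\alpha e^{\alpha-X}}{4u(1-u)}.$$
For $0<\alpha<1$, we use the standard Ahrens–Dieter tests, with three coordinates $(u,v,w)$ as in Algorithm QMC-GS\* of [19]. Put $b=1+\alpha/e$.

- If $bu\le1$, set $X=(bu)^{1/\alpha}$ and accept if $v\le e^{-X}$.
- Otherwise, set $X=-\log(b(1-u)/\alpha)$ and accept if $w\le X^{\alpha-1}$.

**Theorem 5.3.** *There are a sequence $\omega$ in $(0,1)^3$ and an absolute constant $C$ with the following property. For every $\alpha>0$ and $N\ge2$, the points accepted from $\omega_N$ by the appropriate generator have $F$-star discrepancy at most $CN^{-1}(\log N)^{5/2}$ with respect to $\mathcal G(\alpha,1)$. In addition, $D^*(\omega_N)=O(N^{-1}(\log N)^{7/2})$.*

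*Proof.* For each generator, the acceptance regions form a tame family with the single parameter $\alpha$. Since $X$ increases with $u$, the event $X<x$ has the form $u<t$. Apply Proposition 4.2 with $k_j=2$ for each generator and $k_j=3$ for anchored boxes.

The acceptance rates of GS\* and CH are
$$\frac{\Gamma(\alpha+1)}{1+\alpha/e}\qquad\text{and}\qquad\frac{\Gamma(\alpha)e^\alpha\sqrt{2\alpha-1}}{4\alpha^\alpha}.$$
They are positive and continuous on $[0,1]$ and $[1,\infty)$, respectively. The second tends to $\sqrt\pi/2$ by Stirling's formula. Both are therefore bounded below, and the argument for (2.2) gives the result. ∎

### 5.3. Splitting the acceptance test

A product of acceptance probabilities can be tested one factor at a time, as in the factorized Metropolis filter [17]. With independent uniform inputs this does not change the distribution of the output. With deterministic inputs it changes the best possible rate.

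Let $0<h_0\le1$ and $T_1,\dots,T_p\ge0$ be tame analytic functions on $(0,1)$, with $T_1,\dots,T_p$ linearly independent. For a fixed proposal, consider the exponential family with
$$H(u,\theta)=h_0(u)\prod_{l=1}^pe^{-\theta_lT_l(u)},\qquad\theta\in(0,R)^p,\quad R<\infty .$$
Divide the $p$ exponential factors into $k$ nonempty groups. Let $H_j$ be the product of group $j$, with $h_0$ included in $H_1$.

**Algorithm 2: Acceptance-rejection with $k$ tests.** For each driver point $(u,v_1,\dots,v_k)\in(0,1)^{k+1}$, accept the candidate generated by $u$ if $v_j\le H_j(u,\theta)$ for all $j$.

**Theorem 5.4.** *If $k=p$, there is a driver sequence for Algorithm 2 with*
$$D^*(\omega_N)+\sup_\theta D_\theta(\omega_N)=O\big(N^{-1}(\log N)^{p+3/2}\big).$$
*If $k<p$, every set $P$ of $N$ driver points has $\sup_\theta D_\theta(P)\ge cN^{-4/5}$.*

*Proof.* If $k=p$, each test defines a tame one-parameter family. Together with the condition $u<t$, this makes $p+1$ such families, as for anchored boxes. The acceptance rate is bounded below, so Proposition 4.2 and the argument for (2.2) apply.

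If $k<p$, some group $j$ contains two indices $l$ and $l'$. Fix the parameters outside this group, and discard the points that fail one of the other tests. Let $m(u)>0$ be the product of the other acceptance functions, and put $\tilde u=\int_0^um\big/\int_0^1m$.

The remaining points $(\tilde u,v_j)$ drive Algorithm 1 with acceptance function $H_j$, expressed in the variable $\tilde u$. The target and the accepted sample are unchanged. The minor in Definition 2.1 belonging to $l$ and $l'$ is
$$H_j^2\,(T_lT_{l'}'-T_l'T_{l'})\,\frac{du}{d\tilde u}.$$
It is not identically zero, since $T_l$ and $T_{l'}$ are analytic and linearly independent. If no point remains, the discrepancy is 1. Otherwise (3.1) applies to the remaining points, of which there are at most $N$. ∎

For the beta family, fix $a>0$ and take $G(x)=x^a/(x^a+(1-x)^a)$, which has an elementary inverse. With $X=G^{-1}(u)$, use the tests
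$$v_1\le\tfrac14\big(X^a+(1-X)^a\big)^2X^{\alpha-a},\qquad v_2\le(1-X)^{\beta-a}.$$
The proposal density times the two right sides equals $\frac a4x^{\alpha-1}(1-x)^{\beta-1}$, so the target is $\mathcal B(\alpha,\beta)$. For $a<\alpha,\beta<a+R$, one three-dimensional driver gives $O(N^{-1}(\log N)^{7/2})$. If the two tests are merged, no two-dimensional driver beats the order $N^{-4/5}$ over the same range.

## 6. Conclusions

For tame analytic generators with one test and an acceptance rate bounded below, a single driver can keep a rate close to $1/N$ exactly when the acceptance curves form a one-parameter family. Otherwise the worst-case rate is at best $N^{-4/5}$. The gamma generators of [19] attain the faster rate. One-test beta generators with an elementary proposal cannot, but a generator with one test for each shape parameter can.

Our upper bounds prove that suitable drivers exist. They do not show that the Halton or Sobol' sequences attain these rates, and it would be useful to have an explicit sequence for Theorem 5.3. We have also not determined the optimal powers of $\log N$.
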